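# Fitted Scale Mixtures and Heavy Tails: A Phase Transition at Tail Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale mixtures of a light-tailed kernel can match any regularly varying tail, and so they are fitted to whole samples without a threshold. We ask whether the fitted tail is correct when the bulk of the data lies outside the model. For gamma kernels of any fixed shape, including exponential and Erlang kernels, the answer changes at tail index $\alpha=2$. If the data distribution has a regularly varying tail with $\alpha\le2$, its Kullback–Leibler projection on the model has an asymptotically exact tail, whatever the bulk. For every $\alpha>2$ this fails, already for the Pareto distribution: the atoms of the projection are geometrically separated, and a relative error persists at all scales. Under a negative moment condition on the data and a polynomial lower bound on the centering density, both conclusions pass to the posterior of every normalized generalized gamma (NGG) prior, at diverging thresholds exceeded by many more than $\sqrt n\log^2n$ observations. When $\alpha\le 2$, the Dirichlet process needs only many more than $\log n$ exceedances, despite its thin tails. For scale mixtures of centered normals the critical index is four.

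## 1 Introduction

Insurance losses, file sizes and brain signals are often heavy-tailed, and the analyst usually needs their bulk as well as their tail. A single model for both is the scale mixture

$$
f_G(y)=\int_0^\infty K_\sigma(y)\,G(\mathrm d\sigma),\qquad K_\sigma(y)=\frac{y^{a-1}e^{-y/\sigma}}{\Gamma(a)\,\sigma^a},\qquad y>0, \tag{1}
$$

where the shape $a>0$ is fixed and the mixing distribution $G$ is unknown. By the lemma of Breiman (1965), a regularly varying tail of $G$ is inherited by $f_G$, up to a constant. Hence every regularly varying tail is asymptotically matched by a member of (1). This idea underlies the hyperexponential fits of Feldmann and Whitt (1998) and the phase-type scale mixtures of Bladt and Rojas-Nandayapa (2018).

Palacios Ramírez, de Carvalho and Gutiérrez (2025) developed a Bayesian version. Draws from a Dirichlet process have much thinner tails than their centering distribution (Doss and Sellke, 1982). They showed that the other NGG processes keep a polynomial tail, and recommended NGG scale mixtures on that ground. The first model in their Example 2 is (1) with integer $a$.

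These results describe what the model and the prior can generate. They do not say whether the *fitted* tail is the true one. With a fixed kernel, the model is seldom right in the bulk. Even the Pareto density is not of the form (1), since it vanishes near the origin. The likelihood is dominated by the bulk, and it is a standing concern that errors made there may leak into the tail (Scarrott and MacDonald, 2012).

The closest theory does not cover this situation. The positive results on tail indices of Li, Lin and Dunson (2019) and Tokdar, Jiang and Cunningham (2024) concern models with an explicit tail parameter, and a true density in the support of the prior. Recent consistency theorems for mixtures also assume Kullback–Leibler support (Bariletto and Walker, 2026). Under misspecification, likelihood methods converge, under suitable conditions, to the Kullback–Leibler projection of the truth (Patilea, 2001; Kleijn and van der Vaart, 2006). We know of no earlier description of the tail of that projection for (1).

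The first contribution of this paper is to determine the tail indices for which the bulk is always forgotten. For $\alpha\le2$, the projection of every distribution with a regularly varying tail has an asymptotically exact tail. For each $\alpha>2$, the projection of the Pareto distribution does not, and its tail is not even regularly varying. The critical value does not depend on $a$.

The second contribution carries this dichotomy to NGG posteriors and to the nonparametric maximum likelihood estimator, at thresholds that grow with the sample size. Under the conditions of Theorem 3, and in its range of thresholds, all NGG priors succeed together when $\alpha\le 2$ and fail together on Pareto data when $\alpha>2$.

Throughout, $\bar P(y)=P(y,\infty)$ for a measure $P$ on $(0,\infty)$. We write $\bar P\in\mathrm{RV}_{-\alpha}$, and call $\alpha>0$ the tail index, if $\bar P(uy)/\bar P(u)\to y^{-\alpha}$ as $u\to\infty$ for all $y>0$ (Bingham, Goldie and Teugels, 1987). We put $\bar F_G(y)=\int_y^\infty f_G$.

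Section 2 states the main results, Section 3 treats other kernels, and Section 4 lists open problems. Proofs are in the Appendix.

## 2 The tails of fitted scale mixtures

### 2.1 On the tail of the population fit

**Projections.** Let $\mathcal M$ be the class of nonzero measures $P$ on $(0,\infty)$ such that $\bar P(y)$ is finite for $y>0$ and grows at most polynomially in $1/y$ as $y\to0$. For $G,P\in\mathcal M$, define the gradient function

$$
R(\sigma)=R_{G,P}(\sigma)=\int\frac{K_\sigma(y)}{f_G(y)}\,P(\mathrm dy).
$$

We say that $G$ *fits* $P$ if

$$
R\le1\ \text{ on }(0,\infty),\qquad R=1\quad G\text{-almost everywhere}. \tag{2}
$$

These are the usual optimality conditions for mixture likelihoods (Jewell, 1982; Lindsay, 1983). If $P$ is a probability measure, a fit exists, and the fits are exactly the Kullback–Leibler projections of $P$ on the model (Lemma 3). We write $G^\dagger$ for any projection, and $f^\dagger,\bar F^\dagger$ for the density and tail of the corresponding mixture. The relative error of a mixture at scale $u$ is

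$$
\mathcal E_u(G)=\sup_{u\le y\le2u}\left|\frac{\bar F_G(y)}{\bar P(y)}-1\right|.
$$

**The two regimes.** The first theorem assumes nothing about the bulk, and $P$ need not have a density.

**Theorem 1 (The bulk is forgotten when $\alpha\le2$).** *Let $a>0$, and let $P$ be a probability measure on $(0,\infty)$ with $\bar P\in\mathrm{RV}_{-\alpha}$.*

*a) For every $\alpha>0$, the ratio $\bar F^\dagger(y)/\bar P(y)$ stays bounded away from $0$ and $\infty$ as $y\to\infty$.*

*b) If $\alpha\le2$, then as $y\to\infty$,*

$$
\bar F^\dagger(y)\sim\bar P(y),\qquad yf^\dagger(y)\sim\alpha\bar P(y),\qquad \bar G^\dagger(y)\sim\frac{\Gamma(a)}{\Gamma(a+\alpha)}\bar P(y).
$$

**Theorem 2 (Persistent error when $\alpha>2$).** *Let $a>0$ and $\alpha>2$. There are $h,\varepsilon,\delta>0$, depending only on $a$ and $\alpha$, with the following property. Let $P$ have density proportional to*

$$
q(y)\,1\{y<1\}+\alpha y^{-\alpha-1}\,1\{y\ge1\},\qquad 0\le q(y)\le\varepsilon y^{a-1}. \tag{3}
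$$

*Then $G^\dagger$ is unique and is supported on a sequence $\sigma_1<\sigma_2<\cdots$ with*

$$
\sigma_{j+1}/\sigma_j\ge e^h\quad\text{for all }j .
$$

*Moreover, $\liminf_{u\to\infty}\mathcal E_u(G^\dagger)>\delta$, and $\bar F^\dagger$ is not regularly varying.*

The case $q=0$ is the Pareto distribution. Together, the theorems show that $\bar F^\dagger\sim\bar P$ holds for all distributions with tail index $\alpha$ if and only if $\alpha\le2$. Failure cannot occur for every $P$ with $\alpha>2$, since a member of the model is its own projection.

**The mechanism.** Seen from far out in the tail, $P$ looks like the infinite measure

$$
P_\alpha(\mathrm dy)=\alpha y^{-\alpha-1}\,\mathrm dy,\qquad y>0.
$$

This measure is itself a mixture of the form (1), so it has an exact fit. The question is whether it has any other.

**Proposition 1 (Fits of the pure power law).**

*a) If $\alpha\le2$ and $G\in\mathcal M$ fits $P_\alpha$, then $f_G(y)=\alpha y^{-\alpha-1}$.*

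*b) If $\alpha>2$, there are $h,\beta>0$ such that, for every $\lambda>0$, the measure*

$$
H_\lambda=\beta\sum_{j\in\mathbb Z}(\lambda e^{jh})^{-\alpha}\,\delta_{\lambda e^{jh}} \tag{4}
$$

*fits $P_\alpha$. Its gradient function equals one only at its atoms.*

Here is an informal reason for the number two. A fine geometric lattice of atoms creates a ripple in $f_G$, and hence a ripple in $R$. Without the weights $\sigma^{-\alpha}$, the atoms would sit at the minima of $R$. The weights shift the phase of the ripple by about $\pi\alpha/2$. Condition (2) puts the atoms at the maxima, which takes a shift of $\pi$.

**Example 1 (A smooth density with an explicit projection).** The jump in (3) is not needed for failure. Let $\alpha>2$, let $H^+$ be the restriction of $H_1$ to $[1,\infty)$, and put

$$
p(y)=\alpha y^{-\alpha-1}f_{H^+}(y)/f_{H_1}(y).
$$

This function is positive and analytic on $(0,\infty)$, and $p(y)=\alpha y^{-\alpha-1}\{1+O(e^{-y})\}$ as $y\to\infty$. The pairs $(H^+,p)$ and $(H_1,P_\alpha)$ have the same gradient function. After normalization, $H^+$ is therefore the projection of $p$, and

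$$
\bar F^\dagger(y)/\bar P(y)=y^\alpha\bar F_{H_1}(y)+o(1).
$$

The leading term is a nonconstant periodic function of $\log y$.

For a sense of its size, take $a=1$ and $\alpha=3$, and keep only the first harmonic in the proof of Proposition 1 b). This gives $h\approx2\pi/\sqrt{11}$, so $e^h\approx6.6$, and an oscillation of about a third on either side of the mean. These figures are a heuristic approximation and are not used below.

### 2.2 NGG scale mixtures

Recall that $G\sim\mathrm{NGG}(M,\tau,D,G_0)$ is obtained by normalizing a completely random measure whose jumps and locations have intensity proportional to $Mx^{-1-D}e^{-\tau x}\,\mathrm dx\,G_0(\mathrm d\sigma)$ (Lijoi, Mena and Prünster, 2007). Either $0<D<1$ and $\tau\ge0$, or $D=0$ and $\tau>0$. The latter case is the Dirichlet process. The parameters are fixed, and we assume that $G_0$ has a density with

$$
g_0(\sigma)\ge c\,\min(\sigma,1/\sigma)^b\quad\text{for some }b,c>0. \tag{5}
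$$

The Pareto Type II centering recommended by Palacios Ramírez et al. (2025) satisfies (5). Write $\Pi_n$ for the posterior of $G$ in model (1), given $Y_1,\dots,Y_n$.

**Theorem 3 (Posterior tails).** *Let $Y_1,Y_2,\dots$ be independent with law $P$, where $\bar P\in\mathrm{RV}_{-\alpha}$ and $\int y^{-r}\,\mathrm dP<\infty$ for some $r>0$. Let the prior be any NGG process satisfying (5). Let $u_n\to\infty$ and $k_n=n\bar P(u_n)$.*

*a) Suppose that $\alpha\le2$ and $k_n/(\sqrt n\log^2n)\to\infty$. Then $\Pi_n\{\mathcal E_{u_n}(G)>t\}\to0$ in probability for every $t>0$. For the Dirichlet process it suffices that $k_n/\log n\to\infty$.*

*b) Suppose that $\alpha>2$, that $P$ is as in Theorem 2, and that $k_n/(\sqrt n\log^2n)\to\infty$. Then $\Pi_n\{\mathcal E_{u_n}(G)>\delta\}\to1$ in probability.*

*c) Let $\hat G_n$ be a nonparametric maximum likelihood estimator. If $\alpha\le2$ and $k_n\to\infty$, then $\mathcal E_{u_n}(\hat G_n)\to0$ in probability. Under the conditions of b), $\mathcal E_{u_n}(\hat G_n)>\delta$ with probability tending to one.*

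Two comments follow.

- In part a), Dirichlet process mixtures recover tail probabilities almost to the edge of the sample. This does not conflict with the thin tails of the prior, which concern the limit $y\to\infty$ at fixed $n$.
- In part b), exceedances are plentiful: $k_n=n^{0.99}$ is allowed. The error comes from the likelihood, and no choice of $M,\tau,D$, or of $G_0$ subject to (5), removes it.

## 3 Consequences and extensions

### 3.1 Weibull and normal kernels

Increasing $a$ makes the kernel as concentrated as we like, but it does not move the critical index. Changing the decay of the kernel does.

**Corollary 1.** *Let $a,p>0$, and replace the kernel in (1) by the density proportional to $y^{ap-1}\exp\{-(y/\sigma)^p\}$. Then $\bar F^\dagger\sim\bar P$ for every $P$ with $\bar P\in\mathrm{RV}_{-\alpha}$ if and only if $\alpha\le2p$. For $\alpha>2p$, the Pareto distribution is a counterexample.*

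Indeed, the map $y\mapsto y^p$ turns this model into (1). It preserves likelihood ratios and the Pareto family, and it divides the tail index by $p$.

The case $a=1$ gives Weibull kernels of shape $p$. The likelihood of a scale mixture of centered normals depends only on $|Y|$, and corresponds to $a=1/2$ and $p=2$. For that model, the critical index for the tail of $|Y|$ is four.

### 3.2 Multivariate variants

Consider scale mixtures of the product kernel $\prod_{k=1}^dK_{\sigma_k}(y_k)$, an instance of the multivariate model of Palacios Ramírez et al. (2025). If $P$ has independent margins, the gradient function of the product of the marginal projections factorizes. That product therefore satisfies the analogue of (2) and is a projection of $P$. Thus the error in Theorem 2 also occurs in the multivariate model, for independent Pareto margins with indices above two.

## 4 Concluding remarks

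A model that contains the right tail need not select it. For gamma scale mixtures, the likelihood always does so when $\alpha\le2$, and can fail to do so for every larger index. Corollary 1 gives a remedy at the population level: if $\alpha\le\alpha_{\max}$ is known, use a kernel with $p\ge\alpha_{\max}/2$.

Several questions remain. We expect the failure for $\alpha>2$ to be typical of misspecified bulks, but have proved it only for the family (3) and for Example 1. We also expect the projection of the Pareto distribution to approach a lattice of the form (4). The ranges of $k_n$ in Theorem 3 a) and b) are not claimed to be optimal. Finally, our results concern a fixed kernel. They do not cover the scale–shape kernel used in the numerical work of Palacios Ramírez et al. (2025), or mixtures over a tail parameter such as those of Nieto-Barajas (2026).

## Appendix

### A.1 Technical details and auxiliary lemmata

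The positive constants $c,C$ may change from line to line. For $G\in\mathcal M$, write

$$
m_G(y)=y^{1-a}f_G(y)=\int e^{-ty}\mu_G(\mathrm dt),
$$

where $\mu_G$ is the image of $\sigma^{-a}G(\mathrm d\sigma)/\Gamma(a)$ under $t=1/\sigma$. Thus $m_G$ is completely monotone, and in particular decreasing. If $G$ fits $P$, then $t^{-a}R(1/t)$ is a convergent Laplace transform. So $R$ is analytic and equals one on the support of $G$. We use the elementary bounds

$$
K_\sigma(y)\le e\,(v/\sigma)^aK_v(y)\quad(y\le v),\qquad K_\sigma(y)\le2^ae^{-v/(2\sigma)}K_{2\sigma}(y)\quad(y\ge v). \tag{6}
$$

Posterior draws satisfy (2) only approximately. For $\eta\ge0$, call $G$ an *$\eta$-fit* of $P$ if

$$
\int\log\left(1+\frac{wK_\sigma}{f_G}\right)\mathrm dP\le w+\eta\qquad\text{for all }w,\sigma>0, \tag{7}
$$

$$
G(B)^{1/2}\le\left(\int_BR\,\mathrm dG\right)^{1/2}+\eta^{1/2}\qquad\text{for all }B=[s,\infty),\ s>0. \tag{8}
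$$

A fit is a $0$-fit. Conversely, for a $0$-fit, dividing (7) by $w$ and letting $w\downarrow0$ gives $R\le1$, and then (8) gives (2).

**Lemma 1 (A priori bounds).** *Let $G$ be an $\eta$-fit of $P$, and define $\theta$ by $8e\theta^a=1$.*

*a) If $P[y,2y]\ge\eta$, then $m_G(y)\ge c\,y^{-a}P[y,2y]$, where $c$ depends only on $a$.*

*b) For $B=[s,\infty)$, $f_B=\int_BK_\sigma\,\mathrm dG$ and $v>0$,*

$$
\int_{(0,v]}\frac{f_B}{f_G}\,\mathrm dP\le2e(v/s)^aG(B)+2\eta,\qquad G(B)\le4\bar P(\theta s)+12\eta .
$$

*Proof.* For a), take $\sigma=y$ and $w=P[y,2y]$ in (7). On $[y,2y]$ we have $K_y/f_G\ge x:=e^{-2}y^{-a}/\{\Gamma(a)m_G(y)\}$. Hence $w\log(1+wx)\le2w$, which gives the claim.

For b), take $\sigma=v$ and $w=e(v/s)^aG(B)$. By (6), $f_B\le wK_v$ on $(0,v]$. Since $x\le2\log(1+x)$ on $[0,1]$, (7) gives the first bound. Now $\int_BR\,\mathrm dG=\int f_B/f_G\,\mathrm dP$, so (8) and the choice $v=\theta s$ give

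$$
G(B)\le2\int_BR\,\mathrm dG+2\eta\le2\bar P(\theta s)+\tfrac12G(B)+6\eta.\qquad\square
$$

Write $P_n\Rightarrow P$ if $\bar P_n\to\bar P$ at the continuity points of $\bar P$, and $\sup_n\bar P_n(y)\le Cy^{-C}$ for $y\le1$. If $G_n\Rightarrow G$, then $f_{G_n}\to f_G$ and $\bar F_{G_n}\to\bar F_G$ locally uniformly on $(0,\infty)$. Pointwise convergence holds because the integrands are bounded and continuous in $\sigma$, and vanish faster than any power as $\sigma\to0$. Local uniformity follows from the monotonicity of $m_G$ and $\bar F_G$.

**Lemma 2 (Compactness).** *Let $P_n\Rightarrow P\in\mathcal M$, and let $G_n$ be an $\eta_n$-fit of $P_n$, where $\eta_n\to0$. Along a subsequence, $G_n\Rightarrow G$, where $G$ fits $P$. If all $\eta_n=0$, the gradient functions converge pointwise along this subsequence.*

*Proof.* Lemma 1 b) and Helly's theorem give a subsequential limit $G$, which is nonzero by Lemma 1 a). Passing to the limit in (7), first on compact sets, gives (7) with $\eta=0$. Hence $R\le1$.

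Let $B=[s,\infty)$ with $G\{s\}=0$. The ratios $f_B/f_G$ are bounded by one and converge locally uniformly. By the first bound in Lemma 1 b),

$$
\limsup_n\int_BR_n\,\mathrm dG_n\le\int_BR\,\mathrm dG+2e(v/s)^aG(B)
$$

for every continuity point $v$ of $\bar P$. Let $v\to0$ and use (8) to get $G(B)\le\int_BR\,\mathrm dG$. Since $s$ can be arbitrarily small, (2) follows.

For exact fits, (6) and $R_n\le1$ show that small and large values of $y$ contribute uniformly little to $R_n(\sigma)$. This proves the last claim. $\square$

**Lemma 3 (Existence and uniqueness).** *Every finite $P\in\mathcal M$ has a fit $G$, with the same total mass. The fit is unique if $P$ has a density. If $P$ and $H$ are probability measures, then $\int\log(f_H/f_G)\,\mathrm dP\le0$, with equality exactly when $H$ also fits $P$.*

*Proof.* We may assume that $P$ is a probability measure. If its support is finite, maximize $\int\log f_G\,\mathrm dP$ over the vaguely compact set of subprobability measures. The maximizer has mass one, and differentiation towards $\delta_\sigma$ gives $R\le1$. Since $\int R\,\mathrm dG=1$, (2) follows. Lemma 2 extends existence to all $P$, and the same identity gives the total mass.

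For a probability measure $H$, we have $\int f_H/f_G\,\mathrm dP=\int R\,\mathrm dH\le1$. So $\int\log(f_H/f_G)\,\mathrm dP\le0$, with equality only if $f_H=f_G$ almost everywhere under $P$. In that case $H$ has the same gradient function and is a fit. Conversely, if $H$ is a fit, exchanging $G$ and $H$ gives equality. If $P$ has a density, analyticity and uniqueness of Laplace transforms then give $H=G$. $\square$

A signed measure has at most $S$ sign changes if its domain splits into $S+1$ intervals, possibly single points, on each of which it has one sign. Put $\psi_\gamma(x)=\exp(\gamma x-e^x)/\Gamma(\gamma)$.

**Lemma 4 (Counting zeros).**

*a) Let a nonzero signed measure on $(0,\infty)$ have at most $S$ sign changes, and let its Laplace transform converge absolutely on $(0,\infty)$. Then the transform has at most $S$ zeros there, counted with multiplicity.*

*b) If $\Phi\not\equiv0$ is analytic and its signs alternate weakly at $x_0<\dots<x_S$, then $\Phi$ has at least $S$ zeros in $[x_0,x_S]$, counted with multiplicity.*

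*c) If a periodic signed measure on $\mathbb R$ has at most two sign changes per period, so does its convolution with $\psi_\gamma(x)$ or $\psi_\gamma(-x)$.*

*Proof.* Part a) is Descartes' rule for Laplace transforms (Karlin, 1968).

For b), write $\Phi$ on $[x_0,x_S]$ as a polynomial times a function without zeros. If the degree were below $S$, the divided difference of the polynomial at $x_0,\dots,x_S$ would vanish. Its terms have one sign, so the polynomial would vanish at every $x_i$, which is impossible.

Part c) is cyclic variation diminishing (Mairhuber, Schoenberg and Williamson, 1959). To deduce it from a), restrict the measure to $N$ periods. Up to positive factors, $\psi_\gamma(x-s)$ is the Laplace kernel in $e^x$ and $e^{-s}$. So the convolution of the restriction has at most $2N+O(1)$ sign changes. It is uniformly close to the full convolution, except within a bounded distance of the ends. Four sign changes per period would thus give $4N-O(1)$ sign changes, a contradiction for large $N$. $\square$

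### A.2 Proofs of main results

**Proof of Proposition 1 a).** Put $\gamma=a+\alpha$, $m=m_G$, $m_0(y)=\alpha y^{-\gamma}$ and $\Delta=m-m_0$. Lemma 1 gives $m\ge cm_0$ and $\bar G(s)\le Cs^{-\alpha}$. Summing over dyadic ranges of $\sigma$ then gives $m\le Cm_0$. Define

$$
\rho(y)=y^{a-1}\frac{\Delta(y)}{m(y)},\qquad \phi(t)=\int_0^\infty e^{-ty}\rho(y)\,\mathrm dy=\Gamma(a)t^{-a}\{1-R(1/t)\}.
$$

Then $|\rho|\le Cy^{a-1}$, $\phi\ge0$, and $\phi=0$ on the support of $\mu_G$.

*Step 1: a test inequality.* Let $X\ge0$ be a random variable, and put $b(t)=\mathrm Ee^{-tX}$ and $\mathcal Ag(y)=\mathrm Eg(y+X)$. Let $w(0)=0$, with $w'$ completely monotone and $w'(\infty)=0$. By Bernstein's theorem, $w(y)=\int(1-e^{-sy})\Lambda(\mathrm ds)$ for a positive measure $\Lambda$. Suppose that

$$
w\,\mathcal Am_0\ \text{is completely monotone},\qquad\int_0^\infty y^{a-1}w\,\mathcal Am_0\,\mathrm dy<\infty. \tag{9}
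$$

The second condition justifies the uses of Fubini's theorem below. The first, together with $\phi\ge0$, gives $\int w\,\mathcal Am_0\,\rho\,\mathrm dy\ge0$. On the other hand,

$$
\int w\,\mathcal Am\,\rho\,\mathrm dy=\iint b(t)\{\phi(t)-\phi(t+s)\}\,\Lambda(\mathrm ds)\,\mu_G(\mathrm dt)\le0.
$$

Subtracting, we obtain

$$
\int_0^\infty W\,\Delta\,\mathcal A\Delta\,\mathrm dy\le0,\qquad W(y)=\frac{y^{a-1}w(y)}{m(y)}. \tag{10}
$$

*Step 2: $\alpha<1$.* Take $X=0$ and $w=y^p/(1+y^p)$, where $p=\min(1,\gamma)>\alpha$. Both $w'=py^{p-1}(1+y^p)^{-2}$ and $wm_0=\alpha y^{p-\gamma}/(1+y^p)$ are completely monotone, and (9) holds. Then (10) reads $\int W\Delta^2\le0$, so $\Delta=0$.

*Step 3: preparations for $1\le\alpha\le2$.* Take $w=y(1+y)^{-\kappa}$ with $\kappa=\min(a,1)$. Its derivative $(1-\kappa)(1+y)^{-\kappa}+\kappa(1+y)^{-\kappa-1}$ is completely monotone and vanishes at infinity. Since $m$ decreases,

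$$
\frac{W'(y)}{W(y)}\ge\frac{a}{y(1+y)}>0. \tag{11}
$$

As $\gamma>1$, integration by parts gives

$$
y\,\mathcal Am_0(y)=\frac\alpha{\Gamma(\gamma)}\int_0^\infty\{b(t)t^{\gamma-1}\}'e^{-ty}\,\mathrm dt .
$$

So the first condition in (9) holds if $b(t)t^{\gamma-1}$ is nondecreasing. In the second condition, the integral over $(1,\infty)$ is finite because $\mathcal Am_0\le m_0$. The integral over $(0,1)$ is at most $C\int b(t)t^{\gamma-1}\min(1,t^{-a-1})\,\mathrm dt$. Hence (10) holds whenever

$$
b(t)t^{\gamma-1}\ \text{is nondecreasing},\qquad\int_1^\infty b(t)t^{\alpha-2}\,\mathrm dt<\infty. \tag{12}
$$

For $s\ge1$, let $U_s(y)=\int_0^\infty e^{-sv}\Delta(y+v)\,\mathrm dv$. Then $\Delta=sU_s-U_s'$ and $|U_s|\le C\min(y^{1-\gamma},y^{-\gamma})$. In particular $WU_s^2\to0$ at infinity, and for $z>0$,

$$
\int_z^\infty W\Delta U_s\,\mathrm dy=\int_z^\infty\left(sW+\tfrac12W'\right)U_s^2\,\mathrm dy+\tfrac12W(z)U_s(z)^2. \tag{13}
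$$

*Step 4: $1\le\alpha<2$.* Let $X$ be a standard gamma variable of shape $p=\min(1,\gamma-1)$. Then $b(t)=(1+t)^{-p}$ and $p>\alpha-1$, so (12) holds. Since $p\le1$, the density of $X$ is $\int_{[1,\infty)}e^{-sv}\chi(\mathrm ds)$ for a positive measure $\chi$. Thus $\mathcal A\Delta=\int U_s\,\chi(\mathrm ds)$.

Near zero, $W\Delta U_s=O(y^{1-\alpha})$, which is integrable because $\alpha<2$. If $\Delta\not\equiv0$, then (11) and (13) give $\int_0^\infty W\Delta U_s>0$ for every $s$. This contradicts (10).

*Step 5: $\alpha=2$.* Now $\gamma=2+a$. Take $X=X_0+Z/L$, where $L>0$ and $X_0,Z$ are independent standard gamma variables of shapes $1$ and $a$. Then $b(t)=(1+t)^{-1}(1+t/L)^{-a}$ satisfies (12), and $\mathcal A\Delta(y)=\mathrm EU(y+Z/L)$ with $U=U_1$.

Put $d=|\Delta|/m$. This function is bounded, and $W|\Delta|\le y^ad$. We have $|U|\le Cy^{-1-a}$, $|U'|\le Cy^{-2-a}$ and $\mathrm E(x+Z)^{-1-a}\le C/x$. Therefore

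$$
|\mathcal A\Delta(y)|\le CL^a/y,\qquad|\mathcal A\Delta(y)-U(y)|\le CL^{-1}y^{-2-a}.
$$

Use the first bound for $y<1/L$ and the second for $y>1/L$. Then (10) and (13) give

$$
\int_{1/L}^\infty\left(W+\tfrac12W'\right)U^2\,\mathrm dy\le C\int_0^\infty d(x/L)\min(x^{a-1},x^{-2})\,\mathrm dx. \tag{14}
$$

The right side is bounded in $L$. By (11), $W'\ge cy^{2a+1}$ on $(0,1]$. So $\zeta(x)=e^{(1+a)x}U(e^x)$ is square integrable on $(-\infty,0]$.

Complete monotonicity gives $|m'(y)|\le Cm(y/2)/y$, and hence $|\Delta'|\le Cy^{-3-a}$. Thus $\zeta'$ and $\zeta''$ are bounded on $(-\infty,0]$, and it follows that $\zeta$ and $\zeta'$ tend to zero at $-\infty$. Since $\Delta=U-U'$, this means that $d(y)\to0$ as $y\to0$. By dominated convergence, the right side of (14) tends to zero as $L\to\infty$. Hence $U=0$ and $\Delta=0$. $\square$

**Proof of Proposition 1 b).** By scaling, it suffices to treat $\lambda=1$. For any $\alpha,h>0$, put $\gamma=a+\alpha$ and

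$$
v(x)=h\sum_{j\in\mathbb Z}\psi_\gamma(x-jh),\qquad r(s)=\int_{\mathbb R}\frac{\psi_a(x-s)}{v(x)}\,\mathrm dx .
$$

For the measure (4),

$$
y^{\alpha+1}f_{H_1}(y)=\frac{\beta\,\Gamma(\gamma)}{h\,\Gamma(a)}\,v(\log y), \tag{15}
$$

and $R(e^s)$ is proportional to $r(s)/\beta$. The function $r$ has period $h$. Hence some $\beta$ makes $H_1$ a fit if and only if $r$ is maximal at $0$.

*The maximum is unique modulo $h$.* For $z>0$, the measure $h\sum_j\delta_{jh}-z\,\mathrm dx$ has two sign changes per period. By Lemma 4 c), $v-z$ has at most two, and hence so do $1/v-1/z$ and $r-1/z$. The function $r$ is analytic. It is nonconstant because the Fourier transforms of $\psi_\gamma$ and $\psi_a$ have no zeros. Two maximum points in a period would give four sign changes at a level just below the maximum.

The unique maximum point depends continuously on $(\alpha,h)$. Fix $\alpha_1>2$. On the simply connected set $[1,\alpha_1]\times(0,\infty)$, we can write this point as $h\vartheta(\alpha,h)$ modulo $h$, with $\vartheta$ real and continuous. We must find $h$ such that $\vartheta(\alpha_1,h)$ is an integer. By part a), $\vartheta(1,h)$ is never an integer, so we may assume that $0<\vartheta(1,h)<1$ for all $h$.

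*Large $h$.* If $H_1$ is a fit, Lemma 1 gives $\beta\le C$ and $y^{\alp+1}f_{H_1}(y)\ge c$, uniformly in $\alpha\in[1,\alpha_1]$ and $h$. At $y=e^{h/2}$, however, (15) is at most $C\sum_j\psi_\gamma(h/2-jh)$, which tends to zero as $h\to\infty$. So for large $h$, the function $\vartheta(\cdot,h)$ takes no integer value. In particular $\vartheta(\alpha_1,h)<1$.

*Small $h$.* Put $\omega=2\pi/h$. The Fourier series are

$$
v(x)=\sum_{l\in\mathbb Z}\frac{\Gamma(\gamma-il\omega)}{\Gamma(\gamma)}e^{il\omega x},\qquad r(s)=\sum_{l\in\mathbb Z}b_l\frac{\Gamma(a+il\omega)}{\Gamma(a)}e^{il\omega s},
$$

where the $b_l$ are the Fourier coefficients of $1/v$. Let $\omega\to\infty$. The following consequences of Stirling's formula are uniform in $\alpha\in[1,\alpha_1]$.

With $g=\Gamma(\gamma-i\omega)/\Gamma(\gamma)\to0$, we have $v(x)=1+2\,\mathrm{Re}(ge^{i\omega x})+o(|g|)$. Thus $b_1\sim-g$ and $\sup_{l\ne0}|b_l|=O(|g|)$. Moreover,

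$$
\sum_{l\ge2}|\Gamma(a+il\omega)|=o(|\Gamma(a+i\omega)|),\qquad\Gamma(\gamma-i\omega)\Gamma(a+i\omega)\sim(-i\omega)^\alpha|\Gamma(a+i\omega)|^2 .
$$

Therefore, uniformly in $s$,

$$
r(s)=b_0-A_\omega\{\cos(\omega s-\pi\alpha/2)+o(1)\},\qquad A_\omega>0 .
$$

So $\vartheta(\alpha,h)-\frac12-\frac\alpha4$ is within $o(1)$ of an integer. By continuity, this integer does not depend on $\alpha$, and it is zero at $\alpha=1$. Hence $\vartheta(\alpha_1,h)\to\frac12+\frac{\alpha_1}4>1$ as $h\to0$.

The intermediate value theorem now gives $h$ with $\vartheta(\alpha_1,h)=1$. $\square$

**Proof of Theorem 1.** For a measure $Q$, define its rescaling by $Q^u(B)=Q(uB)/\bar P(u)$. A change of variables shows that

$$
G\text{ is an }\eta\text{-fit of }Q\quad\Longrightarrow\quad G^u\text{ is an }\{\eta/\bar P(u)\}\text{-fit of }Q^u. \tag{16}
$$

By regular variation and Potter's bounds, $P^u\Rightarrow P_\alpha$ as $u\to\infty$. By Lemma 2, every sequence $u\to\infty$ has a subsequence along which $(G^\dagger)^u\Rightarrow G$, where $G$ fits $P_\alpha$. Along this subsequence,

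$$
\bar F^\dagger(u)/\bar P(u)\to\bar F_G(1)\in(0,\infty),\qquad uf^\dagger(u)/\bar P(u)\to f_G(1).
$$

This proves a). If $\alpha\le2$, Proposition 1 a) gives $f_G(y)=\alpha y^{-\alpha-1}$. By uniqueness of Laplace transforms, $\bar G(s)=s^{-\alpha}\Gamma(a)/\Gamma(a+\alpha)$. The limit does not depend on the subsequence, and b) follows. $\square$

**Proof of Theorem 2.** We slide the lattice (4) across the projection while counting sign changes. This combines the idea of the sliding method (Berestycki and Nirenberg, 1991) with the zero counting used in uniqueness proofs for mixture likelihoods (Lindsay and Roeder, 1993).

Take $h$ and $H_\lambda$ from Proposition 1 b), and let $R_\lambda$ be the gradient function of $(H_\lambda,P_\alpha)$. Multiplying $P$ by a constant multiplies its fit by the same constant, so we let $P$ have exactly the density (3).

*Step 1: truncated problems.* Let $H_{\lambda,N}$ be the part of (4) with $j\le N$, and put

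$$
Q_{\lambda,N}=\frac{f_{H_{\lambda,N}}}{f_{H_\lambda}}P_\alpha,\qquad P_{\lambda,N}=P|_{(0,1)}+Q_{\lambda,N}|_{[1,\infty)} .
$$

The pair $(H_{\lambda,N},Q_{\lambda,N})$ still has gradient function $R_\lambda$. Let $G_{\lambda,N}$ be the unique fit of the finite measure $P_{\lambda,N}$. By Lemmas 2 and 3, $G_{\lambda,N}$ and its gradient function are continuous in $\lambda$. Also,

$$
G_{\lambda_N,N}\Rightarrow G^\dagger\quad(N\to\infty) \tag{17}
$$

whenever $\lambda_N$ stays in a compact subset of $(0,\infty)$. From now on $\lambda$ lies in such a set, and $N$ is large.

Let $G$ be $G_{\lambda,N}$ or $G^\dagger$. Lemma 1 a) gives $m_G\ge c_1$ on $(0,1]$. By periodicity, $\alpha y^{-\alpha-1}/f_{H_\lambda}(y)\ge c_2$. Both constants depend only on $a$ and $\alpha$. Choose $\varepsilon<c_1\min(c_2,1/2)$. Then

$$
\frac{q(y)}{f_G(y)}<\min\left\{\frac{\alpha y^{-\alpha-1}}{f_{H_\lambda}(y)},\frac12\right\},\qquad0<y<1. \tag{18}
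$$

For $\sigma\le1\le y$ we have $K_\sigma(y)\le\sigma^{-a}e^{1-1/\sigma}K_1(y)$. So the gradient function $R_G$ of $G$ satisfies $R_G(\sigma)\le\frac12+\sigma^{-a}e^{1-1/\sigma}<1$ for $\sigma$ below some $s_0=s_0(a)>0$. As $R_G$ is analytic, the support of $G$ is a locally finite subset of $[s_0,\infty)$.

*Step 2: a bound on the number of zeros.* Fix $\lambda$ and $N$. Write $G=G_{\lambda,N}$, $H=H_{\lambda,N}$ and

$$
\xi=G-H,\qquad\Phi=R_\lambda-R_G .
$$

The atomic measure $\xi$ is negative below $s_0$, and $H$ has finitely many atoms above $s_0$. So $\xi$ has a finite number $S$ of sign changes. By Lemma 4 a), $f_G-f_H$ has at most $S$ zeros. Now

$$
\Phi(\sigma)=\int K_\sigma(y)\left\{\frac{Q_{\lambda,N}(\mathrm dy)}{f_H(y)}-\frac{P_{\lambda,N}(\mathrm dy)}{f_G(y)}\right\}.
$$

The measure in braces is positive on $(0,1)$ by (18), and has the sign of $f_G-f_H$ on $(1,\infty)$. A second use of Lemma 4 a) shows that

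$$
\Phi\text{ has at most }S+1\text{ zeros, counted with multiplicity}. \tag{19}
$$

Condition (2), applied to both fits, gives

$$
\Phi\ge0\text{ at the negative atoms of }\xi,\qquad\Phi\le0\text{ at its positive atoms}. \tag{20}
$$

*Step 3: sign changes are conserved.* Let $T_N(\lambda)$ be the number of sign changes of $\xi$ on $(0,\lambda)$. We claim that $T_N$ is constant near every $\lambda$ for which $G_{\lambda,N}$ has an atom $z\in(\lambda e^{-h},\lambda)$.

Write $T=T_N(\lambda)$. The first sign of $\xi$ on $(0,\lambda)$ is negative and the last is positive, so $T$ is odd. The same holds for nearby values of $\lambda$. Surround $T+1$ alternating atoms by small disjoint intervals containing no other atom of $G$ or $H$. The masses of these intervals keep their signs under a small change of $\lambda$. Hence $T_N(\lambda')\ge T$ for $\lambda'$ near $\lambda$.

If the claim fails, there are thus $\lambda_i\to\lambda$ with $T_N(\lambda_i)\ge T+2$. For each $i$, choose $T+3$ alternating atoms of the corresponding measure $\xi_i$. The first can be taken to be the largest lattice point below $s_0$. The last can be taken to be an atom $z_i$ of $G_{\lambda_i,N}$ with $z_i\to z$. By (20) and Lemma 4 b), $\Phi_i$ has at least $T+2$ zeros in $[s_0e^{-h},z_i]$.

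The functions $t^{-a}\Phi_i(1/t)$ are Laplace transforms, bounded in modulus by $2(\mathrm{Re}\,t)^{-a}$ on the right half-plane. They converge on the positive axis. By the theorems of Vitali and Hurwitz, $\Phi$ has at least $T+2$ zeros in $(0,z]$, counted with multiplicity.

Since $z$ is not a lattice point, $\Phi(z)=R_\lambda(z)-1<0$. On $[z,\infty)$, the measure $\xi$ has $S-T$ sign changes. So (20) and Lemma 4 b) give $S-T$ further zeros. The total of $S+2$ contradicts (19), and the claim follows.

*Step 4: separation of the atoms.* Suppose that two consecutive atoms of $G^\dagger$ satisfy $\sigma<\sigma'<\sigma e^h$. Choose $\lambda_0\in(\sigma,\sigma')$. For every $\lambda\in[\lambda_0,\lambda_0e^h]$, the interval $(\lambda e^{-h},\lambda)$ contains $\sigma$ or $\sigma'$. By (17) and compactness, for large $N$ this interval also contains an atom of $G_{\lambda,N}$, for all such $\lambda$. Step 3 gives

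$$
T_N(\lambda_0)=T_N(\lambda_0e^h).
$$

But $H_{\lambda_0e^h}=H_{\lambda_0}$ and $H_{\lambda_0e^h,N}=H_{\lambda_0,N+1}$. So the parameters $(\lambda_0e^h,N)$ and $(\lambda_0,N+1)$ define the same $\xi$. For large $N$, this measure is negative at $\lambda_0$, by (17) and because $G^\dagger\{\lambda_0\}=0$. Its signs on $(\lambda_0e^{-h},\lambda_0e^h)$ are therefore $+,-,+$. Hence

$$
T_N(\lambda_0)=T_N(\lambda_0e^h)=T_{N+1}(\lambda_0)+2\quad\text{for all large }N .
$$

This is impossible for nonnegative integers. So consecutive atoms have ratio at least $e^h$. There are infinitely many atoms by Theorem 1 a).

*Step 5: the tail.* Let $\mathcal S$ be the set of fits of $P_\alpha$ whose support points are separated by ratios of at least $e^h$. By Lemma 2, $\mathcal S$ is sequentially compact and contains every limit of $(G^\dagger)^u$ as $u\to\infty$.

For $G\in\mathcal S$, the function $y^\alpha\bar F_G(y)$ is not constant on $[1,2]$. Otherwise, analyticity and uniqueness of Laplace transforms would force $G$ to have a density. By compactness, the oscillation of this function on $[1,2]$ is bounded below on $\mathcal S$ by a positive constant depending only on $a$ and $\alpha$. This gives $\delta$. It also excludes regular variation of $\bar F^\dagger$, whose index would have to be $\alpha$ by Theorem 1 a). $\square$

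**Proof of Theorem 3.** Let $\mathbb P_n$ be the empirical distribution, and put $L_n(G)=\prod_if_G(Y_i)$ and $\eta_n=n^{-1/2}\log^2n$. Choose $A$ so that $\mathcal Y_n=[n^{-A},n^A]$ satisfies $P(\mathcal Y_n^c)\le n^{-2}$ for large $n$. We work on the event that all observations lie in $\mathcal Y_n$ and $\sup_y|\bar{\mathbb P}_n(y)-\bar P(y)|\le n^{-1/2}\log n$. Its probability tends to one.

We use two properties of the kernel. First, $\sigma\mapsto K_\sigma(y)$ is unimodal with mode $y/a$. So moving $\sigma$ to the nearest point of $\mathcal Y_n/a$ does not decrease any $K_\sigma(Y_i)$. Second,

$$
K_{\sigma'}\ge(\sigma/\sigma')^aK_\sigma\quad\text{for }\sigma'\ge\sigma. \tag{21}
$$

*Step 1: posterior draws have high likelihood.* Cover $\mathcal Y_n/a$ by consecutive intervals of logarithmic length $n^{-1/2}$, with one extra interval on the right. Call them $I_1,\dots,I_J$, where $J\le C\sqrt n\log n$. Move the mass of $G^\dagger$ to the nearest point of $\mathcal Y_n/a$, and then to the next interval on the right. Let $p_l$ be the mass that reaches $I_l$. By (21),

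$$
G(I_l)\ge(1-Cn^{-1/2})p_l\ \text{ for all }l\quad\Longrightarrow\quad L_n(G)\ge e^{-C'\sqrt n}L_n(G^\dagger). \tag{22}
$$

Consider the following event for the unnormalized random measure. It has exactly $J$ jumps larger than $1/J$, one in each $I_l$, with size in $(\sqrt n\,p_l+1/J,\ \sqrt n\,p_l+2/J]$. The remaining jumps have sum at most a large constant. On this event the premise of (22) holds.

The total intensity of jumps larger than $1/J$ is at most $CJ$. By (5), the $l$th prescribed window has intensity at least $n^{-C}e^{-\tau\sqrt n\,p_l}$. The sum of the small jumps is independent of the large jumps and has bounded mean. So the event has prior probability at least $e^{-Cn\eta_n}$, and $\int L_n\,\mathrm d\Pi\ge e^{-Cn\eta_n}L_n(G^\dagger)$, where $\Pi$ is the prior. For a large constant $C_0$, the set

$$
\mathcal G_n=\{G:L_n(G)\ge e^{-C_0n\eta_n}L_n(G^\dagger)\}
$$

of probability measures therefore has posterior probability tending to one. It also contains $\hat G_n$.

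*Step 2: high likelihood determines the tail.* Let $G\in\mathcal G_n$. As is usual for convex models (Patilea, 2001), pass to $G'=(G+G^\dagger)/2$, and put $x=f_{G'}/f^\dagger$. By concavity, $\int\log x\,\mathrm d\mathbb P_n\ge-C\eta_n$.

On $\mathcal Y_n$, the functions $m_{G'}$ and $m_{G^\dagger}$ are monotone and lie between $n^{-C}$ and $n^C$. The lower bound comes from Lemma 1 a), and the upper bound from $yK_\sigma(y)\le C$. So $1_{\mathcal Y_n}\log x$ has total variation at most $C\log n$, and integration by parts gives $\int_{\mathcal Y_n}\log x\,\mathrm dP\ge-C\eta_n$. Since $\log x\le(x-1)-(\sqrt x-1)^2$,

$$
\int_{\mathcal Y_n}(\sqrt x-1)^2\,\mathrm dP+\left(1-\int_{\mathcal Y_n}x\,\mathrm dP\right)\le C\eta_n. \tag{23}
$$

Both terms are nonnegative, the second by (2).

By (6) and (2), $\int_{(0,\theta s]}K_\sigma/f^\dagger\,\mathrm dP\le1/2$ for $\sigma\ge s$. Hence $\int_{(0,\theta s]}x\,\mathrm dP\le1-G'[s,\infty)/2$. On $\mathcal Y_n\cap(\theta s,\infty)$, use $x\le2+2(\sqrt x-1)^2$. Then (23) gives

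$$
G'[s,\infty)\le4\bar P(\theta s)+C\eta_n\quad\text{for all }s>0. \tag{24}
$$

Now suppose that $\eta_n=o\{\bar P(u_n)\}$, and take any sequence $G_n\in\mathcal G_n$. By (24), along a subsequence both $G_n^{u_n}$ and $(G^\dagger)^{u_n}$ converge in the sense of $\Rightarrow$. Every compact subset of $(0,\infty)$ eventually lies in $\mathcal Y_n/u_n$. Dividing (23) by $\bar P(u_n)$ and passing to the limit shows that the two limits have the same mixture density. They therefore have the same tail function. It follows that

$$
\sup_{G\in\mathcal G_n}|\mathcal E_{u_n}(G)-\mathcal E_{u_n}(G^\dagger)|\to0 .
$$

With Theorems 1 and 2, this proves every claim made under the condition $k_n/(\sqrt n\log^2n)\to\infty$.

*Step 3: Dirichlet posterior draws are approximate fits.* Let the prior be a Dirichlet process with precision $M$. We show that $G$ is a $(C\log n/n)$-fit of $\mathbb P_n$, with posterior probability tending to one.

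The prior is invariant under $G\mapsto(G+w\delta_\sigma)/(1+w)$, where $\sigma\sim G_0$ and $w$ has density $M(1+w)^{-M-1}$, independently (Sethuraman, 1994). Hence

$$
\iint M(1+w)^{-n-M-1}\prod_{i=1}^n\left\{1+\frac{wK_\sigma(Y_i)}{f_G(Y_i)}\right\}\mathrm dw\,G_0(\mathrm d\sigma)
$$

has posterior mean one. It is thus at most $n$ with posterior probability at least $1-1/n$. On that event, restrict the integral to $[w,w+1/n]\times[\sigma,\sigma e^{1/n}]$, for any $w>0$ and $\sigma\in\mathcal Y_n/a$. By (5) and (21),

$$
\sum_{i=1}^n\log\left\{1+\frac{wK_\sigma(Y_i)}{f_G(Y_i)}\right\}\le(n+M+1)\log(1+w)+C\log n\le nw+C'\log n .
$$

Unimodality extends this to all $\sigma$, which proves (7).

For (8), introduce the latent scales of the $n$ observations, and let $N_B$ count those in a half-line $B$. Given the latent scales, $G(B)$ has a beta law with parameters $N_B+MG_0(B)$ and $n-N_B+MG_0(B^c)$. Given $G$ and the data, $N_B$ is a sum of independent indicators with mean $S_B=n\int_BR_{G,\mathbb P_n}\,\mathrm dG$. Chernoff bounds for gamma variables and for sums of indicators give

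$$
\sqrt{nG(B)}\le\sqrt{N_B}+C\sqrt{\log n},\qquad\sqrt{N_B}\le\sqrt{S_B}+C\sqrt{\log n},
$$

each with conditional probability at least $1-n^{-3}$.

For $j=0,\dots,n$, apply the first bound to the largest upper half-line with $N_B\le j$, and the second to the largest with $S_B\le j$. These half-lines are determined by the respective conditioning variables. A union bound and monotonicity give both inequalities for all upper half-lines at once, with a larger $C$. This proves (8).

*Step 4: smaller numbers of exceedances.* Let $\alpha\le2$ and $k_n\to\infty$. By Chebyshev's inequality and monotonicity, $\bar{\mathbb P}_n(u_ny)/\bar P(u_n)\to y^{-\alpha}$ in probability, locally uniformly in $y$. By Daniels' inequality, $\bar{\mathbb P}_n\le L\bar P$ everywhere with probability at least $1-1/L$ (Shorack and Wellner, 1986). So there are events of probability at least $1-1/L-o(1)$ such that $\mathbb P_n^{u_n}\Rightarrow P_\alpha$ for every sequence of samples taken from them.

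For such samples, let $G_n$ be any $\eta_n'$-fit of $\mathbb P_n$, where $\eta_n'=o\{\bar P(u_n)\}$. By (16), Lemma 2 and Proposition 1 a), $\mathcal E_{u_n}(G_n)\to0$. For the Dirichlet posterior, take $\eta_n'=C\log n/n$ by Step 3. For $\hat G_n$, take $\eta_n'=0$ by Lemma 3. Letting $L\to\infty$ completes the proof. $\square$

## References

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. *Boletim da Sociedade Brasileira de Matemática* 22, 1–37.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bladt, M. and Rojas-Nandayapa, L. (2018). Fitting phase-type scale mixtures to heavy-tailed data and distributions. *Extremes* 21, 285–313.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications* 10, 323–331.

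Doss, H. and Sellke, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Annals of Statistics* 10, 1302–1305.

Feldmann, A. and Whitt, W. (1998). Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. *Performance Evaluation* 31, 245–279.

Jewell, N. P. (1982). Mixtures of exponential distributions. *Annals of Statistics* 10, 479–484.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics* 34, 837–877.

Li, C., Lin, L. and Dunson, D. B. (2019). On posterior consistency of tail index for Bayesian kernel mixture models. *Bernoulli* 25, 1999–2028.

Lijoi, A., Mena, R. H. and Prünster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. *Journal of the Royal Statistical Society, Series B* 69, 715–740.

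Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics* 11, 86–94.

Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canadian Journal of Statistics* 21, 139–147.

Mairhuber, J. C., Schoenberg, I. J. and Williamson, R. E. (1959). On variation diminishing transformations on the circle. *Rendiconti del Circolo Matematico di Palermo* 8, 241–270.

Nieto-Barajas, L. E. (2026). Modelling heavy tail data with Bayesian nonparametric mixtures. arXiv:2602.07228.

Palacios Ramírez, V., de Carvalho, M. and Gutiérrez, L. (2025). Heavy-tailed NGG-mixture models. *Bayesian Analysis* 20, 1315–1343. arXiv:2211.00867.

Patilea, V. (2001). Convex models, MLE and misspecification. *Annals of Statistics* 29, 94–123.

Scarrott, C. and MacDonald, A. (2012). A review of extreme value threshold estimation and uncertainty quantification. *REVSTAT* 10, 33–60.

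Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica* 4, 639–650.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Tokdar, S. T., Jiang, S. and Cunningham, E. L. (2024). Heavy-tailed density estimation. *Journal of the American Statistical Association* 119, 163–175.
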